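# Noise and degree limits of learning control for underactuated polynomial systems of even degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a region of attraction a polynomial controller can guarantee when it is learned from noisy data. The system has fewer inputs than states and a constant input matrix. Its drift may contain every monomial up to an even degree $d$, and the data leave an uncertainty $\delta$ in the coefficients. For one input, every static polynomial controller of degree at most $D$, with $D\ge d$, leaves some consistent system with a nonzero equilibrium of norm at most $(C/\delta)^{D^2}$. For an explicit plant, small $\delta$ and every odd $D>d$, the radius $(c/\delta)^{D^2}$ can be guaranteed. The constants do not depend on $D$ or $\delta$. For $m$ inputs, the exponent is $D^{2m}$ up to factors depending only on $d$ and the dimensions. The upper bounds extend to rational controllers without real poles.

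## I. Introduction

Sum of squares (SOS) programming makes it possible to compute nonlinear controllers directly from measurements. Guo, De Persis and Tesi [1] developed this idea for systems $\dot x=AZ(x)+Bu$, where $Z(x)$ is a known vector of monomials and $A,B$ are unknown. Their design uses exact data and searches for a globally stabilizing polynomial state feedback. They also suggested that robust techniques from the linear theory can accommodate noisy derivatives.

Designs for noisy data were subsequently given in [2], [3] with polynomial controllers and in [4], [5] with rational ones. Regions of attraction are estimated from data in [6]. These results provide sufficient conditions, so an infeasible program does not show that a controller fails to exist. The known limitations mostly concern certificates. The conservatism of the matrix inequalities in [1], [2] is exhibited in [4], and lower bounds on the degree of Lyapunov functions are proved in [7], [8]. Exact noise thresholds for scalar linear systems are derived in [9]. To our knowledge, the best region of attraction available to a controller of given degree at a given noise level has not been determined.

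We answer this question for systems with $m<n$ inputs whose vector $Z(x)$ consists of all monomials of degrees $1,\dots,d$, with $d$ even. This includes underactuated quadratic models with no known structure. The results are as follows.

(i) For every plant, a static polynomial controller of degree at most $D$, $D\ge d$, guarantees a radius of at most $(C/\delta)^{\chi}$ under a coefficient uncertainty $\delta\le1$. Here $\chi=D^2$ for $m=1$ and $\chi=d^{2(n-m)-1}D^{2m}$ otherwise. The obstruction is a second equilibrium, so it does not depend on the Lyapunov function or on the SOS relaxation. It also applies to rational controllers without real poles.

(ii) With a larger base, the same bound holds for most drift matrices near the true one.

(iii) For each $n$, $m$ and $d$, there is an explicit plant for which the radius $(c/\delta)^{2^{1-m}D^{2m}}$ is attained, for all odd $D>d$ and small $\delta$. The exponent is therefore exact for one input, and its order in $D$ is exact for any number of inputs.

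The proofs borrow several ideas. Counting real zeros modulo two is classical [10]. The sign pattern in Lemma 1 is the one behind the theorem of Minsky and Papert on intersections of halfspaces [11], which has quantitative versions on grids [12]. Square roots can separate semialgebraic sets that polynomials cannot, by a theorem of Mostowski (see [13]). Our construction follows $|x|$ one scale at a time, as Newman's rational approximation does [14]. It composes approximants as in [15] and uses high-gain domination as in [16]. The contribution here is the sharp law relating degree, noise and radius.

Section II fixes the setting. Section III proves the two bounds and discusses their hypotheses. Section IV works out a planar example, and Section V concludes.

*Notations.*

- $|x|$, $|x|_1$: the Euclidean norm and the $1$-norm;
- $\|A\|$: the spectral norm;
- $S^{n-1}$: the unit sphere of $\mathbb R^n$;
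- $f=\Theta(g)$: the ratio $f/g$ lies between two positive constants.

## II. Preliminaries

### A. Polynomial systems and noisy data

Consider

$$\dot x=AZ(x)+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad Z(x)\in\mathbb R^N, \tag{1}$$

and denote the true matrices by $(A_\star,B_\star)$.

**Assumption 1.** $1\le m<n$, and $Z(x)$ lists all monomials of degrees $1,\dots,d$, where $d$ is even.

This assumption stands throughout, except in item 2 of Section III-C. Since $Z$ contains each $x_i^d$ and $|Z(x)|^2\le\sum_{j=1}^d|x|^{2j}$,

$$n^{-d/2}|x|^d\le |Z(x)|\le |x|\,(1+|x|^2)^{(d-1)/2}. \tag{2}$$

Let $U_{0,T}$, $\mathcal Z_{0,T}$ and $X_{1,T}$ collect $T$ samples of $u$, $Z(x)$ and the measured derivative. Then $X_{1,T}=A_\star\mathcal Z_{0,T}+B_\star U_{0,T}+W$, where $W$ is the noise. Given a noise bound $\varepsilon$, the systems consistent with the data are, as in [2], [3],

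$$\mathcal C=\{(A,B):\ \|X_{1,T}-A\mathcal Z_{0,T}-BU_{0,T}\|\le\varepsilon\}.$$

**Assumption 2.** $\varepsilon>0$, $\|W\|\le\varepsilon/2$, and the matrix obtained by stacking $\mathcal Z_{0,T}$ and $U_{0,T}$ has full row rank.

Let $\overline\sigma$ and $\underline\sigma$ be the largest and smallest singular values of the stacked matrix, and set

$$\mathcal B_\delta=\{(A,B):\ \|[\,A-A_\star\ \ B-B_\star\,]\|\le\delta\}.$$

Under Assumption 2, the triangle inequality gives

$$\mathcal B_{\varepsilon/(2\overline\sigma)}\subseteq\mathcal C\subseteq\mathcal B_{2\varepsilon/\underline\sigma}. \tag{3}$$

It therefore suffices to study the balls $\mathcal B_\delta$. The set $\mathcal C$ contains some such ball whenever $\|W\|<\varepsilon$, whatever the number of samples.

### B. Controllers and the guaranteed radius

For $D\ge d$, let $\mathcal K_D$ be the set of feedback laws $k=a/b$ such that

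- $a$ is a vector polynomial of degree at most $D$ with $a(0)=0$;
- $b$ is a positive scalar polynomial of degree at most $D-d$.

This class contains all polynomial controllers of degree at most $D$ that vanish at the origin. In particular, it contains the controllers $F(x)Z(x)$ of [1] with $\deg F\le D-d$. No bound is placed on the coefficients.

**Definition 1** (*Guaranteed radius*). For a set $\mathcal S$ of systems, $R_D(\mathcal S)$ is the supremum of the numbers $R$ for which one $k\in\mathcal K_D$ makes the origin of every system in $\mathcal S$ asymptotically stable, with $\{|x|\le R\}$ in the region of attraction. It is zero if no such $k$ exists.

### C. Parity and algebraic curves

Besides Sard's theorem and parametric transversality, we use the following standard facts.

**Proposition 1** (*Parity* [10]).

(i) Consider a smooth map from a compact manifold to a connected manifold of the same dimension, both without boundary. The number of preimages of a regular value, modulo two, is independent of the value and invariant under homotopy. This *degree* is even if the target is not compact.

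(ii) If the only zero of a smooth map $F:\mathbb R^n\to\mathbb R^n$ in $\{|x|\le t\}$ is the origin, and its Jacobian there is nonsingular, then $x\mapsto F(tx)/|F(tx)|$ has odd degree on $S^{n-1}$.

(iii) A compact one-dimensional manifold has an even number of boundary points.

**Proposition 2** (*Degrees of curves* [17]).

(i) Each irreducible component of the complex zero set of polynomials of degrees at most $d_1,\dots,d_s$, all $d_i\ge1$, has degree at most $d_1\cdots d_s$.

(ii) Let $\mathcal W\subset\mathbb C^n$ be an irreducible curve. Let $\Pi:\mathbb C^n\to\mathbb C^2$ be a polynomial map of degree at most $d$ that is not constant on $\mathcal W$. Then the closure of $\Pi(\mathcal W)$ is the zero set of an irreducible polynomial of degree at most $d\deg\mathcal W$. All but finitely many of its points have the same finite number $\nu\ge1$ of preimages in $\mathcal W$.

## III. Limits on the Region of Attraction and Controllers That Attain Them

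### A. An upper bound for every plant

A homogeneous polynomial is either even or odd. The first lemma bounds the range of scales over which a general polynomial can have even signs in one direction and odd signs in another.

**Lemma 1.** Let $\Phi$ be a nonzero real polynomial of degree at most $E$ with $\Phi(0)=0$. Let $0<\eta\le1$ and $0<t_0\le t_1$. Suppose that there are unit vectors $v_+,v_-$ such that, for all $t\in[t_0,t_1]$,

$$\Phi(tx)\Phi(-tx)\ge0\ \text{ if }|x-v_+|\le\eta,\qquad \Phi(tx)\Phi(-tx)\le0\ \text{ if }|x-v_-|\le\eta .$$

Then $t_1/t_0\le(32/\eta)^{E^2-1}$.

*Proof.* Write $\Phi=\sum_{j=1}^E\Phi_j$ with $\Phi_j$ homogeneous of degree $j$, and let $M_j=\max_{|x|\le2}|\Phi_j(x)|$.

By Chebyshev's extremal inequality, a univariate polynomial of degree at most $j$ that is bounded by $1$ on $[-\eta,\eta]$ is bounded by $(4/\eta)^j$ on $[-2,2]$. Apply this on a line joining $v_\pm$ to a unit vector at which $|\Phi_j|=2^{-j}M_j$. It follows that each of the two balls $|x-v_\pm|\le\eta$ contains a point with $|\Phi_j(x)|\ge(\eta/8)^jM_j$. If

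$$\sum_{i\ne j}M_it^i<(\eta/8)^jM_jt^j, \tag{4}$$

then $\Phi(tx)\Phi(-tx)$ has the strict sign $(-1)^j$ at both points. Hence (4) fails for every $j$ and every $t\in[t_0,t_1]$.

For $M_j>0$, let $I_j$ be the possibly empty interval of those $s\in\mathbb R$ for which $M_je^{js}\ge M_ie^{is}$ for all $i$. These intervals cover $\mathbb R$. Put $\lambda=\log(32/\eta)$. If both $s-j\lambda$ and $s+j\lambda$ lie in $I_j$, then $M_ie^{is}\le e^{-j\lambda|i-j|}M_je^{js}$ for all $i$. Since $2/(e^{j\lambda}-1)<(\eta/8)^j$, inequality (4) then holds at $t=e^s$.

Consequently, $I_j\cap[\log t_0,\log t_1]$ has length at most $2j\lambda$, and at most $j\lambda$ if $I_j$ is unbounded. Let $j_0\ge1$ and $j_1\le E$ be the least and greatest indices with $M_j>0$. They are distinct because (4) fails, and both $I_{j_0}$ and $I_{j_1}$ are unbounded. Thus

$$\log\frac{t_1}{t_0}\le\lambda\Big(j_0+2\sum_{j_0<j<j_1}j+j_1\Big)=\lambda(j_1^2-j_0^2)\le\lambda(E^2-1).\qquad\square$$

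**Theorem 1** (*Unavoidable equilibrium*). Under Assumption 1, there is a constant $C$, depending only on $n$, $d$ and an upper bound for $\|A_\star\|$, with the following property. For all $0<\delta\le1$, $D\ge d$ and $k\in\mathcal K_D$, there is a matrix $A$ with $\|A-A_\star\|\le\delta$ such that $\dot x=AZ(x)+B_\star k(x)$ has an equilibrium with

$$0<|x|\le (C/\delta)^{\chi},\qquad \chi=\begin{cases}D^2,&m=1,\\ d^{\,2(n-m)-1}D^{2m},&m\ge2.\end{cases} \tag{5}$$

In particular, $R_D(\mathcal B_\delta)\le(C/\delta)^\chi$.

*Proof.* Suppose that no such $A$ gives an equilibrium in $0<|x|\le R$. We show that $R<(C/\delta)^\chi$.

*Step 1: normalization.* Let $r=n-m$. Multiplying the equilibrium equation by an orthogonal matrix, we may assume that the first $r$ rows of $B_\star$ vanish. Choose $A$ with $\|A-A_\star\|\le\delta/2$ such that $F=AZ+B_\star k$ has a nonsingular Jacobian at the origin and $0$ is a regular value of $(F_2,\dots,F_n)$. Almost every $A$ has both properties. The first holds because $Z$ contains the linear monomials. The second then follows from parametric transversality, since $Z(x)\ne0$ for $x\ne0$.

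If $|F(x)|\le\frac\delta2|Z(x)|$ at some $x\ne0$, then the matrix $A-F(x)Z(x)^\top/|Z(x)|^2$ is within $\delta$ of $A_\star$ and makes $x$ an equilibrium. Therefore $|F(x)|>\frac\delta2|Z(x)|$ for $0<|x|\le R$.

Write $k=a/b$, and set $f=(F_1,\dots,F_r)$ and $G=b\cdot(F_{r+1},\dots,F_n)$. These are polynomial maps of degrees at most $d$ and $D$, and both vanish at the origin. Let $h$ be the homogeneous part of $f$ of degree $d$. There is $M\ge1$, depending only on $n$, $d$ and the bound for $\|A_\star\|$, such that

- $h$ is $M$-Lipschitz on $\{|x|\le2\}$;
- $|t^{-d}f(tx)-h(x)|\le M/t$ for $|x|\le2$ and $t\ge1$;
- $|f(x)|\le M\max\{1,|x|^d\}$ for all $x\in\mathbb R^n$.

Put $\eta=\delta(4n)^{-d/2}/(6M)\le1/(48M)$, and define $C$ by $C/\delta=32/\eta$. By (2),

$$|F(x)|>3M\eta\,|2x|^d\qquad\text{for }0<|x|\le R. \tag{6}$$

*Step 2: one input.* Let $m=1$, so that $G$ is scalar. We may assume $R/2\ge1/\eta$. For $t\in[1/\eta,R/2]$ and $1/2\le|x|\le2$, inequality (6) gives

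$$G(tx)=0\ \Longrightarrow\ |h(x)|>2M\eta. \tag{7}$$

Choose a regular value $h_0$ of $h:S^{n-1}\to\mathbb R^{n-1}$ with $|h_0|\le M\eta$, and let $\Xi\subset S^{n-1}$ be its finite preimage. Since $d$ is even, $h$ induces a map from real projective space to $\mathbb R^{n-1}$. By Proposition 1(i), $\Xi$ consists of an *even* number of antipodal pairs.

Fix $t\in[1/\eta,R/2]$. On $S^{n-1}$, the maps

$$F(tx),\qquad \big(t^{-d}f(tx),\,G(tx)\big),\qquad \big(h(x)-h_0,\,G(tx)\big)$$

are homotopic through nowhere vanishing maps. Indeed, the first two differ by positive factors in each block. Along the segment joining the last two, the first block stays within $M\eta$ of $h(x)$, so (7) excludes a zero.

By Proposition 1(ii), the normalization of the third map has odd degree. The point $(0,\dots,0,1)$ is a regular value of this normalization, with preimage $\{v\in\Xi:G(tv)>0\}$. This set therefore has an *odd* number of elements. It follows that $\Xi$ contains a pair $\pm v_-$ on which $G(t\,\cdot)$ has opposite signs, and also a pair $\pm v_+$ on which it has equal signs.

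If $v\in\Xi$ and $|x-v|\le\eta$, then $|h(x)|\le2M\eta$. By (7) and connectedness, $G(tx)$ keeps one strict sign for all such $x$ and all $t\in[1/\eta,R/2]$. Lemma 1 applied to $G$ yields $R\eta/2\le(32/\eta)^{D^2-1}$. Hence $R<(32/\eta)^{D^2}$.

*Step 3: several inputs.* We transfer the same sign pattern to a plane curve. The $n-1$ polynomials $(f_2,\dots,f_r,G)$ have a Jacobian of rank $n-1$ at each real common zero. Each such zero is thus a smooth point of the complex zero set and lies on exactly one irreducible component, which is a curve.

Let $\mathcal W$ be the component through the origin. It is invariant under complex conjugation, and $\deg\mathcal W\le d^{r-1}D^m$ by Proposition 2(i). Its real part $\Gamma=\mathcal W\cap\mathbb R^n$ is closed in $\mathbb R^n$ and is a one-dimensional manifold without boundary.

Let $g=(x_1^2+\dots+x_n^2)^{d/2}$, which is a polynomial because $d$ is even. On $\Gamma$, the function $f_1$ has a simple zero at the origin. By (6), it satisfies $|f_1|>3\eta g$ wherever $0<g\le R^d$. For a regular value $X_0\in(0,R^d)$ of $g|_\Gamma$, the set $\Gamma\cap\{g\le X_0,\ f_1\ge0\}$ is therefore a compact one-dimensional manifold. Its boundary consists of the origin and

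$$\Gamma_0=\{x\in\Gamma:\ g(x)=X_0,\ f_1(x)>0\}.$$

By Proposition 1(iii), $\Gamma_0$ has an odd number of points.

Apply Proposition 2(ii) to $\Pi=(g,f_1)$. We obtain an integer $\nu$ and an irreducible polynomial $\Phi(X,Y)$ of degree at most $E=d^rD^m$, with $\Phi(0,0)=0$. By conjugation invariance, $\Phi$ can be taken real. It involves $Y$, because $g$ is not constant on $\mathcal W$. Call a zero of $\Phi$ *ordinary* if it has exactly $\nu$ preimages in $\mathcal W$. Nonreal preimages of a real point occur in conjugate pairs. So the number of preimages in $\Gamma$ of an ordinary real zero has the parity of $\nu$.

Choose the regular value $X_0$ so that all roots of $\Phi(X_0,\cdot)$ are simple and ordinary. This excludes only finitely many values. Counting $\Gamma_0$ shows that both $\nu$ and the number of positive roots of $\Phi(X_0,\cdot)$ are odd. Since $\nu$ is odd, every ordinary real zero of $\Phi$ lies in $\Pi(\Gamma)$.

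The set $\Pi(\Gamma)$ avoids the two connected open sets

$$\Omega_1=\{X<0\}\cup\{|Y|>M\max\{1,X\}\},\qquad \Omega_2=\{0<X<R^d,\ |Y|<3\eta X\}.$$

So $\Phi$ has finitely many zeros in each of them. Removing finitely many points does not disconnect a connected open planar set, so $\Phi$ does not change sign on either set. The two signs are opposite, because $(X_0,0)\in\Omega_2$, $(X_0,Y)\in\Omega_1$ for large $Y$, and an odd number of simple roots lie in between.

Let $v_+=(0,1)$, $v_-=(1,0)$ and $2M\le t\le R^d/2$. For $p\in\mathbb R^2$ with $|p-v_+|\le\eta$, both $tp$ and $-tp$ lie in $\Omega_1$. For $|p-v_-|\le\eta$, we have $tp\in\Omega_2$ and $-tp\in\Omega_1$. Lemma 1 gives

$$R^d\le4M(32/\eta)^{E^2-1}<(32/\eta)^{E^2},$$

which also holds if the range of $t$ is empty. Since $E^2/d=d^{2r-1}D^{2m}$, the proof is complete. $\square$

The second equilibrium is not confined to a few adversarial systems.

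**Corollary 1** (*Most systems*). Under Assumption 1, let $k\in\mathcal K_D$ and $\delta,\gamma\in(0,1]$. Let $\mathcal Q$ be the cube of matrices whose entries are within $\delta$ of those of $A_\star$. For all $A\in\mathcal Q$ outside a set of relative volume at most $\gamma$, the system $\dot x=AZ(x)+B_\star k(x)$ has an equilibrium with

$$0<|x|\le\big(D^{C'}/(\gamma\delta)\big)^\chi .$$

Here $C'$ depends only on $n$, $d$ and a bound for $\|A_\star\|$.

*Proof.* For $R,\ell>0$, let $\mathcal S_0\subseteq\mathcal Q$ consist of the matrices giving no equilibrium in $0<|x|\le R$. Let $J_1,\dots,J_{nN}$ be the coordinate matrices, and set

$$\mathcal S_i=\{A:\ A+\tau J_i\in\mathcal S_{i-1}\text{ for all }|\tau|\le\ell\}.$$

Each $\mathcal S_i$ is defined by a first-order formula with polynomials of degree at most $D+1$. The numbers of variables and polynomials depend only on $n$ and $d$. Effective quantifier elimination [18, Ch. 14] gives an equivalent quantifier-free formula in which the number and degrees of the polynomials are bounded by a power of $D$. Hence $\mathcal S_i$ meets every line in at most $D^{C_1}$ intervals, where $C_1$ depends only on $n$ and $d$.

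By Fubini's theorem, passing from $\mathcal S_{i-1}$ to $\mathcal S_i$ removes a relative volume of at most $\ell D^{C_1}/\delta$. Take $\ell=\gamma\delta/(nND^{C_1})$ and $R=(C/\ell)^\chi$, with $C$ from Theorem 1 for the norm bound $\|A_\star\|+\sqrt{nN}$. If $\mathcal S_0$ had relative volume greater than $\gamma$, then $\mathcal S_{nN}$ would be nonempty. So $\mathcal S_0$ would contain a cube of half-side $\ell$, and hence a spectral ball of radius $\ell$. This contradicts Theorem 1. Since $D\ge2$, the constants can be absorbed into $D^{C'}$. $\square$

### B. A plant that attains the bound

Write $x=(z,y)\in\mathbb R^{n-m}\times\mathbb R^m$ and consider

$$\dot z=-\omega(x)(1+y_m)z,\qquad \dot y=u,\qquad \omega(x)=(1+|x|^2)^{d/2-1}. \tag{8}$$

This plant has the form (1). Roughly speaking, its damping dominates an uncertainty $\delta$ when $1+y_m\gtrsim\delta|z|$ and $y_m\lesssim|z|/\delta$. We first construct an algebraic curve of degree $D$ that stays in such a region over a very long range.

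For $q\ge2$ and odd $D\ge3$, define $\pi_j(\xi)=q^{-(j^3-j)/3}\xi^j$ and

$$Q(w)=\sum_{j=1,3,\dots,D}\pi_j(w),\qquad P(\xi)=Q(1)+\sum_{j=2,4,\dots,D-1}\pi_j(\xi). \tag{9}$$

Since $Q'\ge1$ on $\mathbb R$, the function $\psi=Q^{-1}\circ P$ is smooth, and $\psi(0)=1$.

**Lemma 2.** For $0\le\xi\le q^{D^2}$,

$$\max\{1,\xi/(2q)\}\le\psi(\xi)\le1+q\xi,\qquad 0\le\frac{\xi\psi'(\xi)}{\psi(\xi)}\le4\min\{1,\xi\}.$$

*Proof.* The definition of $\pi_j$ gives

$$\pi_j(\xi)^2=\pi_{j-1}(q\xi)\,\pi_{j+1}(q\xi),\qquad \pi_{j+2}(\xi)=\big(\xi/q^{(j+1)^2}\big)^2\pi_j(\xi). \tag{10}$$

By the first identity, $2\pi_j(\xi)\le\pi_{j-1}(q\xi)+\pi_{j+1}(q\xi)$. Summing over even $j$ gives $P(\xi)\le Q(1)+Q(q\xi)\le Q(1+q\xi)$.

Summing over odd $j$ at the argument $\xi/q$, and using $\pi_{D+1}(\xi)\le\pi_{D-1}(\xi)$, gives $Q(\xi/q)\le2P(\xi)$. Hence $Q(\xi/(2q))\le P(\xi)$. Together with $P\ge Q(1)$, this proves the bounds on $\psi$.

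Put $w=\psi(\xi)$. Then

$$\frac{\xi\psi'(\xi)}{\psi(\xi)}=\frac{\xi P'(\xi)/P(\xi)}{wQ'(w)/Q(w)}\ge0. \tag{11}$$

The numerator and denominator are the mean exponents of $P$ and $Q$, weighted by the sizes of their terms. Let $l\ge1$ be the least integer with $w\le q^{l^2}$. The bounds on $\psi$ give $l\le D+1$ and $\xi\le q^{l^2+2}$.

By (10), $\pi_{j+2}(\xi)\le\pi_j(\xi)/4$ for $j\ge l$. The numerator in (11) is therefore at most $l+1+\sum_{i\ge1}2i4^{-i}\le l+2$.

The denominator is at least $1$. If $l\ge2$, then $w>q^{(l-1)^2}$, so the weights $\pi_j(w)$ are nondecreasing over the odd $j\le l$. The mean of these indices is thus at least $l/2$, and the remaining indices exceed $l$. The ratio (11) is consequently at most $(l+2)/\max\{1,l/2\}\le4$.

Finally, for $\xi\le1$ we have $\xi P'(\xi)\le\xi\sum_{i\ge1}2i4^{-i}\le\xi$ and $wQ'(w)\ge1$. Since $P(\xi)=Q(w)$, the ratio is then at most $\xi$. $\square$

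Each further input allows this construction to be composed with itself once more.

**Lemma 3.** Let $q\ge2$, let $D\ge3$ be odd, and set $\Lambda=3\cdot7^mq$ and $\rho_*=2(q/2)^{2^{1-m}D^{2m}}$. There are a smooth map $\phi:[0,\infty)\to\mathbb R^m$ and polynomials $H_1(x),\dots,H_m(x)$ of degree at most $D$ such that, for $0\le\rho\le\rho_*$:

(i) $\phi(0)=0$, $|\phi'(\rho)|_1\le\Lambda$ and $\sum_{i<m}|\phi_i(\rho)|\le\rho$;

(ii) $\phi_m(\rho)\ge0$ and $\rho\le\Lambda(1+\phi_m(\rho))$;

(iii) if $|z|=\rho$ and $y_j=\phi_j(\rho)$ for all $j<i$, then $\partial H_i/\partial y_i\ge1$, and $H_i$ vanishes at $y_i=\phi_i(\rho)$.

*Proof.* Set $q_m=q$ and $q_i=2(q_{i+1}/2)^{D^2/2}$ for $i<m$. Then

$$q_i\ge2,\qquad 2q_i^2\le q_{i+1}^{D^2},\qquad \rho_*=2(q_1/2)^{D^2}\le q_1^{D^2}.$$

Let $P_i,Q_i,\psi_i$ be defined as above with parameter $q_i$. Put $\lambda_i=1/q_i$ for $i<m$ and $\lambda_m=1$. Define functions of $\rho$ by

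$$w_0=1,\qquad \xi_i=\rho/w_{i-1},\qquad w_i=\lambda_iw_{i-1}\psi_i(\xi_i),\qquad \mu_i=\min\{1,\xi_i\}.$$

Then $w_i\ge w_i(0)=\lambda_1\cdots\lambda_i\in(0,1]$, and $\xi_{i+1}=q_i\xi_i/\psi_i(\xi_i)$ for $i<m$.

Let $0<\rho\le\rho_*$. If $\xi_i\le q_i^{D^2}$, Lemma 2 gives $\mu_i/2\le\xi_{i+1}\le2q_i^2$. By induction, Lemma 2 applies at every stage, and $\mu_i\le2\mu_{i+1}$.

The quantities $\theta_i=\rho w_i'/w_i$ satisfy $\theta_0=0$ and

$$\theta_i=\theta_{i-1}+(1-\theta_{i-1})\,\frac{\xi_i\psi_i'(\xi_i)}{\psi_i(\xi_i)}.$$

Hence $|\theta_i|\le3|\theta_{i-1}|+4\mu_i$, and by induction $|\theta_i|\le7^i\mu_i$. Moreover,

$$\frac1{2q}\le\frac{w_m}{\rho}=\frac{\psi_m(\xi_m)}{\xi_m}\le\frac{2q}{\mu_m},$$

so $|w_m'|\le2\cdot7^mq$.

Set $\phi_i=(w_i-w_i(0))/\kappa_i$. Here $\kappa_m=1$, and the other $\kappa_i>0$ are so large that $\sum_{i<m}|\phi_i'|\le1$ on $[0,\rho_*]$. Then (i) holds, and (ii) follows from $1+\phi_m\ge w_m$.

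Finally, let $\hat w_0=1$ and $\hat w_i=w_i(0)+\kappa_iy_i$, and consider

$$\hat w_{i-1}^{\,D}\Big[Q_i\Big(\frac{\hat w_i}{\lambda_i\hat w_{i-1}}\Big)-P_i\Big(\frac{|z|}{\hat w_{i-1}}\Big)\Big].$$

Since $P_i$ is even, this is a polynomial in $x$ of degree at most $D$. Under the hypothesis of (iii), $\hat w_{i-1}=w_{i-1}(\rho)$. The polynomial then vanishes at $y_i=\phi_i(\rho)$, and its derivative in $y_i$ is at least $\kappa_iw_{i-1}(0)^{D-1}/\lambda_i$. Dividing by this positive constant gives $H_i$. $\square$

**Theorem 2** (*Attained radius*). Under Assumption 1, let $(A_\star,B_\star)$ be the plant (8), let $D>d$ be odd, and let $0<\delta\le\delta_m:=1/(216\cdot7^m)$. There is a polynomial controller of degree at most $D$ such that, for every $(A,B)\in\mathcal B_\delta$, the origin is exponentially stable and attracts all initial states with

$$|x(0)|\le(\delta_m/\delta)^{2^{1-m}D^{2m}}. \tag{12}$$

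*Proof.* Apply Lemma 3 with $q=2\delta_m/\delta$. Then $\Lambda\delta=1/36$, $\Lambda\ge\sqrt m$, and the radius in (12) equals $\rho_*/2$. Put

$$\rho=|z|,\qquad e=y-\phi(\rho),\qquad V=2\Lambda\rho+|e|_1 .$$

For $\rho\le\rho_*$, property (i) gives $|x|\le V\le3\Lambda\rho+\Lambda|y|\le\sqrt{10}\,\Lambda|x|$. Thus the ball (12) lies in the interior of the compact set $\Omega=\{V\le2\Lambda\rho_*\}$. All estimates below are made on $\Omega$.

Let $\bar x=(z,\phi(\rho))$ and $\beta=\omega(\bar x)(1+\phi_m)\rho\ge\rho$. By (i), $|\bar x|\le2\rho+\phi_m$ and $\phi_m\le\Lambda\rho$. Using (2) and (ii),

$$|Z(\bar x)|\le\omega(\bar x)\big[(2\rho+\phi_m)(1+\phi_m)+2\rho\phi_m+4\rho^2\big]\le(4+5\Lambda)\beta\le9\Lambda\beta.$$

So $\delta|Z(\bar x)|\le\beta/4$.

Let $x^{(i)}$ be obtained from $x$ by replacing $y_j$ with $\phi_j(\rho)$ for all $j<i$. By Lipschitz continuity on bounded sets, there is a constant $L$ such that

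$$\delta|Z(x)|\le\beta/4+L|e|_1,\qquad \omega(x)(1+y_m)\rho\ge\beta-L|e|_1, \tag{13}$$

$$|H_i(x)-H_i(x^{(i)})|\le L\sum_{j<i}|e_j|. \tag{14}$$

Define the controller by

$$k_i=-K_iH_i,\qquad K_i=2+14\Lambda L+3L\sum_{j>i}K_j,\qquad i=m,\dots,1. \tag{15}$$

It vanishes at the origin by (i) and (iii).

Fix $(A,B)\in\mathcal B_\delta$ and put $\zeta=L|e|_1+\delta|k|_1$. The closed-loop vector field differs from that of (8) by a vector of norm at most $\delta(|Z|+|k|)\le\beta/4+\zeta$. Along a solution, $\rho$ and $e$ are locally Lipschitz in time. With $s_i=\operatorname{sign}e_i$, at almost every time

$$\dot\rho\le-\tfrac34\beta+2\zeta,\qquad \frac{d}{dt}|e|_1\le\sum_is_ik_i+\Lambda\big(\tfrac14\beta+\zeta\big)+\Lambda|\dot\rho|.$$

The function $s\mapsto2s+|s|$ is increasing and subadditive, so $2\dot\rho+|\dot\rho|\le-\frac34\beta+6\zeta$. Since $7\Lambda\delta\le1/2$,

$$\dot V\le-\tfrac12\Lambda\rho+7\Lambda L|e|_1+\sum_i\big(s_ik_i+\tfrac12|k_i|\big). \tag{16}$$

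By (iii), $s_iH_i(x^{(i)})=|H_i(x^{(i)})|\ge|e_i|$. Together with (14), this gives

$$s_ik_i+\tfrac12|k_i|\le K_i\Big(-\tfrac12|e_i|+\tfrac32L\sum_{j<i}|e_j|\Big).$$

Substituting into (16) and using (15),

$$\dot V\le-\tfrac12\Lambda\rho-|e|_1\le-V/4.$$

Solutions starting in the ball (12) therefore remain in $\Omega$ and satisfy $|x(t)|\le\sqrt{10}\,\Lambda e^{-t/4}|x(0)|$. $\square$

Combining the two theorems with (3) expresses the result in terms of the data.

**Corollary 2** (*Noise, degree and radius*). Let Assumptions 1 and 2 hold. For every plant, every $D\ge d$ and $\varepsilon\le2\overline\sigma$,

$$R_D(\mathcal C)\le(2C\overline\sigma/\varepsilon)^\chi .$$

For the plant (8), every odd $D>d$ and $\varepsilon\le\delta_m\underline\sigma/2$,

$$R_D(\mathcal C)\ge\big(\delta_m\underline\sigma/(2\varepsilon)\big)^{2^{1-m}D^{2m}} .$$

In particular, for (8) with one input, a fixed odd $D>d$ and fixed state and input samples, $R_D(\mathcal C)=\Theta(\varepsilon^{-D^2})$ as $\varepsilon\to0$.

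### C. Discussion

1. *The limit comes from noise and controller form together.* If (8) is known exactly, the controller $u=-y+(0,\dots,0,\omega(x)|z|^2)^\top$ gives $\frac12\frac d{dt}|x|^2=-\omega|z|^2-|y|^2$. So degree $d$ suffices for global stability.

   With noise, one square root suffices. The map $\phi(\rho)=(0,\dots,0,\sqrt{1+\rho^2}-1)^\top$ satisfies (i) and (ii) of Lemma 3 for all $\rho\ge0$, with $\Lambda=\sqrt m$. Let $\delta\le1/(36\Lambda)$. Since $|\bar x|\le2|x|$, the estimates (13) and (16) hold on all of $\mathbb R^n$ with $L$ replaced by $L_0(1+|x|^2)^{d/2}$, for some constant $L_0$. The smooth controller
   $$u=-(2+14\Lambda L_0)(1+|x|^2)^{d/2}\big(y-\phi(|z|)\big)$$
   then gives $\dot V\le-V/4$ globally, for every system in $\mathcal B_\delta$.

2. *On the hypotheses.* Even degree and underactuation are both needed in Theorem 1. For odd $d$, put $\omega_1=(1+|x|^2)^{(d-1)/2}$ and take $\dot z=-\omega_1z$, $\dot y=u$, $u=-\omega_1y$. By (2), the perturbation has norm at most $2\delta\omega_1|x|$, so every system in $\mathcal B_\delta$ is globally stabilized when $\delta<1/2$. For $m=n$ and even $d$, the same argument applies to $\dot x=u$ with $u=-(1+|x|^2)^{d/2}x$. Theorem 1 perturbs only $A$, so it remains valid when $B_\star$ is known. It does not cover prior knowledge of entries of $A$.

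3. *Consequences for SOS design.* Under Assumptions 1 and 2, no program that returns a controller in some $\mathcal K_D$ can certify global asymptotic stability for all consistent systems. This holds for any Lyapunov function and any multipliers. For the plant (8) and $\delta\le\delta_m^2$, Theorems 1 and 2 show that the least degree guaranteeing a large radius $R$ is
   $$\Theta\Big(\big(\log R/\log(1/\delta)\big)^{1/(2m)}\Big),$$
   with constants depending only on $n$, $m$ and $d$. Theorem 2 is an existence result. Its gains can be very large, and we do not claim that an existing SOS program finds its controller.

## IV. Example

For $n=2$, $m=1$ and $d=2$, the plant (8) is

$$\dot x_1=-x_1-x_1x_2,\qquad \dot x_2=u,$$

with $Z(x)=(x_1,\,x_2,\,x_1^2,\,x_1x_2,\,x_2^2)^\top$. When the coefficients are known exactly, $u=x_1^2-x_2$ is globally stabilizing.

Now let $0<\delta\le1/1512$ and $q=1/(756\,\delta)$. For $D=3$, the controller (15) is

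$$u=-K\Big[x_2-q^{-2}x_1^2+q^{-8}\big((1+x_2)^3-1\big)\Big]$$

with a large gain $K$. Its zero set shows where the exponent comes from. Up to constant factors, the curve passes through

$$(|x_1|,x_2)=(q,\,1),\qquad(q^3,\,q^4),\qquad(q^9,\,q^8).$$

The ratio $x_2/|x_1|$ thus rises from $1/q$ to $q$ and falls back to $1/q$. Beyond these ratios, the uncertain terms $\delta x_1^2$ and $\delta x_2^2$ can cancel the damping term $x_1x_2$.

For $D=5$, the terms $-q^{-20}x_1^4+q^{-40}((1+x_2)^5-1)$ are added inside the bracket. The curve then continues through $(q^{15},q^{16})$ to $(q^{25},q^{24})$. Theorems 1 and 2 and Section III-C give the following optimal radii as $\delta\to0$.

| Controller class | Best radius guaranteed on $\mathcal B_\delta$ |
|---|---|
| $\mathcal K_3$ | $\Theta(\delta^{-9})$ |
| $\mathcal K_5$ | $\Theta(\delta^{-25})$ |
| $\mathcal K_D$, fixed odd $D\ge3$ | $\Theta(\delta^{-D^2})$ |
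| Polynomials in $x$ and $\sqrt{1+x_1^2}$ | $\infty$ |

## V. Conclusions and Future Work

For underactuated systems with a constant input matrix and a full monomial vector of even degree, coefficient uncertainty limits the region of attraction that static polynomial feedback can guarantee. The same holds for rational feedback without real poles. With one input, the noise exponent is at most $D^2$ for every plant, and it equals $D^2$ for the plant (8) when $D>d$ is odd. With several inputs, the upper and lower exponents both have order $D^{2m}$, but they differ by the factor $2^{m-1}d^{2(n-m)-1}$. Closing this gap remains open. Other open questions are the exponent of a generic stabilizable plant and the corresponding laws for sparse monomial vectors and state-dependent input matrices.
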